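# Selective Obfuscation without Complexity Bounds on the Obfuscations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An obfuscation replaces each data point by one of $k$ representatives. Its fidelity to a classifier is the probability that the label survives this replacement. Zhang and Conitzer showed that obfuscations can be chosen from a sample, provided they come from a class of bounded Natarajan dimension $d_{\mathrm N}$. We remove this hypothesis by adding a repair step. For classifiers of VC dimension $d$, a sample of size $O(((k+d)\log(k/\varepsilon)+\log(1/\delta))/\varepsilon^2)$ suffices to repair any $k$-ary obfuscation, however overfitted. The result is a randomized obfuscation with the same representatives, whose true fidelities are all within $\varepsilon$ of the empirical fidelities of the original. One can therefore compete with all $k$-ary obfuscations at once. For estimating the attainable fidelities, we prove a lower bound of $\Omega((k+d)\log k/\varepsilon^2)$, which matches over a wide range of parameters. We also show that without repair, the worst-case joint complexity is $\Theta(d_{\mathrm N}\log k+d)$.

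## 1 Introduction

Suppose a hospital wants to share patient records, replacing each one by one of $k$ template records. Diagnostic rules should give the same answer on the template as on the original, while rules that reveal protected attributes should become useless. An analyst takes a sample of records and assigns them to templates, using a solver, some heuristics, and a few manual corrections. The assignment looks excellent on the sample. Can the hospital obtain the same performance on future patients?

Zhang and Conitzer [23] formalized such tasks as *selective obfuscation*. They fix a class $\mathcal C$ of classifiers of VC dimension $d$, and a class $\mathcal O$ of $k$-ary obfuscations of Natarajan dimension $d_{\mathrm N}$. Their main result (Theorems 3.1 and 4.1 of [23], combined) is that all empirical fidelities are within $\varepsilon$ of the true ones, with probability $1-\delta$, given a sample of size

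$$O\!\left(\frac{\big(k+(d_{\mathrm N}+d)\log(d_{\mathrm N}+d+k)\big)\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right).\tag{1}$$

Classical tools [13, 20] sharpen this to

$$O\!\left(\frac{d_{\mathrm N}\log k+d+\log(1/\delta)}{\varepsilon^2}\right),\tag{2}$$

which we take as the state of the art.

Neither bound helps the hospital. The analyst was free to use any assignment, so $d_{\mathrm N}$ is unbounded. Committing to a simple class in advance restores the guarantee, but that class may contain no good obfuscation.

This paper shows that no such commitment is needed. The analyst's obfuscation may fail on new data, but the fidelities it displays on the sample are attainable by another obfuscation, which can be found from data.

### 1.1 Our Results

Our main result has no complexity parameter for the obfuscations other than $k$.

**Theorem 1.1** (Uniform Convergence after Repair – informal version)**.** *With high probability over a sample $S$ of size*

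$$O\!\left(\frac{(k+d)\log(k/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right),\tag{3}$$

*every $k$-ary obfuscation $o$ can be repaired, using a second sample of the same size, into a randomized obfuscation $\tilde o$ with the same representatives such that*

$$\big|\mathrm{fid}(\tilde o,c)-\widehat{\mathrm{fid}}_S(o,c)\big|\le\varepsilon\quad\text{for all }c\in\mathcal C.$$

*Conversely, the true fidelities of every $k$-ary obfuscation are attainable on $S$ up to $\varepsilon$.*

So optimizing on the sample and then repairing is nearly optimal among all $k$-ary obfuscations. Every nonempty $k$-ary class has $d_{\mathrm N}\ge\lfloor k/2\rfloor$, so (3) never exceeds (1) by more than a constant factor. It is smaller than (2) once $d_{\mathrm N}\log k\gg(k+d)\log(k/\varepsilon)$, and it stays finite when $d_{\mathrm N}=\infty$.

The repaired obfuscation need not belong to any prescribed class. On countable spaces it can be made deterministic. This costs only a constant factor when no single point is heavy, and polynomially more samples otherwise (Theorem 5.1).

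Our second result shows that the repair step is necessary, and that (3) leaves little room for improvement.

**Theorem 1.2** (Limits with and without Repair – informal version)**.** *Without repair, the term $d_{\mathrm N}\log k+d$ in (2) is tight. Moreover, any method of estimating the attainable fidelities needs $\Omega((k+d)\log k/\varepsilon^2)$ points in the worst case, for $d\gtrsim\log\log k$ and $\varepsilon\lesssim1/\sqrt{\log k}$.*

In this range, and for constant $\delta$, (3) is optimal up to a constant factor whenever $\varepsilon\ge k^{-O(1)}$. For smaller $\varepsilon$, a gap between $\log k$ and $\log(k/\varepsilon)$ remains.

### 1.2 Related Work

Fidelity and joint complexity are due to Zhang and Conitzer [23]. Randomized maps onto a few prototypes appear in the fair representations of Zemel et al. [22]. Jovanović et al. [15] certify the fairness of a given finite-valued encoder on held-out data, which does not say whether that encoder is nearly optimal. Closer in spirit, Hu, Peale and Reingold [14] show that outcome indistinguishability against arbitrary predictors is governed by the complexity of the distinguishers. Our repair step is the multiplicative weights method for games [11], used for fairness constraints in [1].

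Our technical core is a Rademacher bound for maxima of $k$ linear functions of a mixture of classifiers. In place of our $(k+d)\log(k/\varepsilon)$, vector contraction gives $k(k+d)$ [17], and its $\ell_\infty$ version gives $\widetilde O(kd)$ [10]; see also [4]. Sparsifying the mixture as in [19] leads to an additive dependence on $k$ and $d$, at the price of further logarithms. For maxima of linear functions over a Euclidean ball, a bound with no logarithm of the sample size was recently proved in [18, Theorem 5.2], following work on $k$-means [8]. Our parameters range over the convex hull of a VC class, which that theorem does not cover.

Our proof uses the information bottleneck objective [21] and the link between convex envelopes and strong data processing [2]. It also draws on the ideas of splitting a measure into concentrated pieces [5] and of chaining with mutual information [3]. The lower bounds adapt the fingerprinting protocol for the index problem [7] and Lupanov's covering of a matrix by rectangles [16].

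## 2 A Motivating Example

Let a record consist of four independent uniform signs and a random serial number from a huge range. Three good classifiers read the first three signs, and a bad classifier reads the fourth. We may use $k=2$ representatives.

Splitting the records on a single sign leaves at least two good classifiers with fidelity $1/2$. It is better to take representatives beginning with $+++$ and $---$, and to follow the majority of the first three signs. Each good classifier then has fidelity $3/4$, and the bad one has fidelity $1/2$.

Now consider the obfuscation that follows the majority on the serial numbers in the sample, and opposes it elsewhere. Its empirical fidelity to the good classifiers is about $3/4$, while its true fidelity is about $1/4$. Uniform convergence therefore fails. Still, the value $3/4$ that it displays is attainable. To express this, we consider all fidelities of an obfuscation together.

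### 2.1 Measuring Obfuscations by Profiles

Let $\mathcal D$ be a distribution on a space $X$. Let $\mathcal C$ be a class of classifiers $c:X\to\{\pm1\}$ of VC dimension at most $d$. Throughout, $d\ge1$, $k\ge2$, and $\varepsilon,\delta\in(0,1/2]$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. We assume the usual measurability conditions, which are automatic for countable $X$.

**Definition 2.1** (Obfuscation and Fidelity)**.** A *randomized $k$-ary obfuscation* $o$ consists of a list of representatives $Y=(y_1,\dots,y_k)\in X^k$ and, for each $x\in X$, a distribution $q(x)$ on $[k]$. It outputs $o(x)=y_i$, where $i\sim q(x)$. Its *fidelity* to $c$ is $\mathrm{fid}(o,c)=\Pr_{x\sim\mathcal D}[c(x)=c(o(x))]$.

The obfuscations of [23] are the deterministic ones, for which every $q(x)$ is a point mass.

**Definition 2.2** (Profile)**.** A *test* is a pair $(c,b)\in\mathcal T=\mathcal C\times\{\pm1\}^k$. The *profile* of $o$ under a distribution $P$ is the vector $\mathrm{prof}_P(o)\in[0,1]^{\mathcal T}$ with entries

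$$\mathrm{prof}_P(o)(c,b)=\Pr_{x\sim P,\ i\sim q(x)}[c(x)=b_i].$$

We identify a sample $S$ with its empirical distribution. For $b_i=c(y_i)$, the entry above is $\mathrm{fid}(o,c)$ when $P=\mathcal D$, and the empirical fidelity $\widehat{\mathrm{fid}}_S(o,c)$ when $P=S$. Other choices of $b$ describe users who relabel the representatives.

### 2.2 What Overfitting Can Achieve

Return to the example, and average the empirical fidelities of the three good classifiers. This average is largest when each sample point goes to the representative that agrees with it on the most good signs. The resulting agreement is a function of the point that ignores the serial number, and there are only boundedly many such functions. Their sample averages all converge, so memorization cannot inflate the best value. The next section extends this observation to all weighted combinations of tests.

## 3 Uniform Convergence after Repair

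We first name the functions that describe the best value of a combination of tests.

**Definition 3.1** (Envelope)**.** For a finitely supported distribution $\lambda$ on $\mathcal T$, let

$$v_i^\lambda(x)=\mathbb E_{(c,b)\sim\lambda}[b_i\,c(x)],\qquad f_\lambda(x)=\max_{i\in[k]}v_i^\lambda(x).$$

We call $f_\lambda$ an *envelope*, and write $\mathrm{dist}(P,Q)=\sup_\lambda|\mathbb E_Pf_\lambda-\mathbb E_Qf_\lambda|$.

The following is our main estimate. All proofs appear in the appendix.

**Lemma 3.1** (Complexity of Envelopes)**.** *Let $m\ge k+d$ and $x_1,\dots,x_m\in X$. For uniformly random $\sigma\in\{\pm1\}^m$,*

$$\mathbb E\sup_\lambda\sum_{j=1}^m\sigma_jf_\lambda(x_j)\le C\sqrt{m\,(k+d)\log\frac{km}{k+d}}.$$

We now describe the repair procedure. It receives a sample $S$ of size $m$, an obfuscation $o$, and fresh points $z_1,\dots,z_m\sim\mathcal D$. It uses only the representatives of $o$ and the behavior of $o$ on $S$.

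1. Let $\mathcal C_0\subseteq\mathcal C$ contain one classifier for each labeling of $S$ that $\mathcal C$ realizes. Set $\mathcal T_0=\mathcal C_0\times\{\pm1\}^k$, and take $\tau=\mathrm{prof}_S(o)$ as the target.
2. Let $\eta=\sqrt{2\log|\mathcal T_0|/m}$. For $r=1,\dots,m$:
   - Let $\lambda_r$ be the distribution on $\mathcal T_0$ proportional to $\exp(\eta\sum_{r'<r}g_{r'})$.
   - Let $i_r(x)$ be the first index maximizing $v_i^{\lambda_r}(x)$, and let $o_r(x)=y_{i_r(x)}$.
   - Set $g_r(c,b)=\tau(c,b)-\mathbf 1[c(z_r)=b_{i_r(z_r)}]$.
3. Return the obfuscation $\tilde o$ that applies $o_r$ for a uniformly random $r$.

**Lemma 3.2** (Transfer of Profiles)**.** *Fix distributions $P,Q$ on $X$, a finite $\mathcal C_0\subseteq\mathcal C$, and a randomized $k$-ary obfuscation $o$. Run Steps 2 and 3 with $\mathcal T_0=\mathcal C_0\times\{\pm1\}^k$, target $\tau=\mathrm{prof}_Q(o)$, and $m$ iid points from $P$. With probability at least $1-\delta$,*

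$$\max_{a\in\mathcal T_0}|\mathrm{prof}_P(\tilde o)(a)-\tau(a)|\le\frac{\mathrm{dist}(P,Q)}2+3\sqrt{\frac{2\log((|\mathcal T_0|+1)/\delta)}m}.$$

The two lemmas yield the main theorem.

**Theorem 3.1** (Uniform Convergence after Repair)**.** *There is an absolute constant $C$ such that, if*

$$m\ge\frac{C\big((k+d)\log(k/\varepsilon)+\log(1/\delta)\big)}{\varepsilon^2},$$

*then with probability at least $1-\delta$ over $S\sim\mathcal D^m$, the following hold simultaneously for all randomized $k$-ary obfuscations $o$.*

1. *With probability at least $1-\delta$ over the fresh points, the repaired obfuscation satisfies $\|\mathrm{prof}_{\mathcal D}(\tilde o)-\mathrm{prof}_S(o)\|_\infty\le\varepsilon$.*
2. *Some randomized $o'$ with the same representatives as $o$ satisfies $\|\mathrm{prof}_S(o')-\mathrm{prof}_{\mathcal D}(o)\|_\infty\le\varepsilon$.*

## 4 Bounding the Sample Size from Below

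We first determine what is possible without repair, using the definitions of [23]. Let $\mathcal O$ be a nonempty class of deterministic obfuscations, each taking exactly $k$ values.

**Definition 4.1** (Joint Complexity and Natarajan Dimension [23])**.** The *joint complexity* $d_{\mathrm J}(\mathcal O,\mathcal C)$ is the VC dimension of the stable sets $\{x\mid c(x)=c(o(x))\}$, over $o\in\mathcal O$ and $c\in\mathcal C$.

A labeling $X\to[k]$ is *induced* by $o$ if two points share a label exactly when they share a representative. A set $A$ is *shattered* by $\mathcal O$ if there are $g_1,g_2:A\to[k]$, different at every point, such that every pointwise choice between $g_1$ and $g_2$ is the restriction of a labeling induced by some $o\in\mathcal O$. The largest size of such a set is $d_{\mathrm N}(\mathcal O)$.

**Theorem 4.1** (Tight Bound on Joint Complexity)**.** *We always have $d_{\mathrm N}(\mathcal O)\ge\lfloor k/2\rfloor$ and $d_{\mathrm J}(\mathcal O,\mathcal C)=O(d_{\mathrm N}(\mathcal O)\log k+d)$. Conversely, for all $k\ge4$, $N\ge3k$ and $d\ge1$, there are classes with $d_{\mathrm N}(\mathcal O)\le N$, $d_{\mathrm{VC}}(\mathcal C)\le d$, and*

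$$d_{\mathrm J}(\mathcal O,\mathcal C)=\Omega(N\log k+d).$$

The first sentence is routine (compare [9, 13]); our contribution is the converse. Uniform convergence over the stable sets requires $\Omega(d_{\mathrm J}/\varepsilon^2)$ points, so the dependence on $d_{\mathrm N}$ cannot be avoided if obfuscations are used unmodified.

Next we turn to Theorem 3.1. For a list $Y\in X^k$, let $A_{\mathcal D}(Y)$ be the set of vectors $(\mathrm{fid}(o,c))_{c\in\mathcal C}$, over all randomized $o$ with representatives $Y$. Theorem 3.1 implies that the sets $A_S(Y)$ estimate all the sets $A_{\mathcal D}(Y)$ to within Hausdorff distance $\varepsilon$ in the sup norm. No other estimator does much better.

**Theorem 4.2** (Lower Bound for Attainable Fidelities)**.** *There is an absolute constant $C$ with the following property. For all $k\ge C$, $d\ge C\log\log k$ and $\varepsilon\le1/(C\sqrt{\log k})$, there are a finite space $X$ and a class $\mathcal C$ of VC dimension at most $d$ for which the following holds. Suppose that for every $\mathcal D$, a procedure given $m$ iid points estimates all the sets $A_{\mathcal D}(Y)$ to within Hausdorff distance $\varepsilon$, with probability at least $2/3$. Then*

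$$m=\Omega\big((k+d)\log k/\varepsilon^2\big).$$

## 5 Further Applications of Repair

### 5.1 Nearly Optimal Obfuscations

Let $\Gamma(Y,p)$ be a bounded cost depending on the representatives $Y$ and the profile $p$, and suppose it is $1$-Lipschitz in $p$ for the sup norm. For good and bad classifiers $\mathcal G,\mathcal B\subseteq\mathcal C$, the objective of [23] is one such cost:

$$\max\Big\{\sup_{c\in\mathcal G}\big(1-\mathrm{fid}(o,c)\big),\ \sup_{c\in\mathcal B}\big(\mathrm{fid}(o,c)-\tfrac12\big)\Big\}.$$

**Corollary 5.1.** *Let $m$ be as in Theorem 3.1. Choose a randomized $k$-ary obfuscation whose empirical cost is within $\varepsilon$ of the infimum, and repair it. With probability at least $1-2\delta$, the true cost of the result is within $3\varepsilon$ of the infimum over all randomized $k$-ary obfuscations.*

For halfspace classifiers in $\mathbb R^n$ and constant $\delta$, this takes $O((k+n)\log(k/\varepsilon)/\varepsilon^2)$ points. The bound of [23] is $\widetilde O(k^2n/\varepsilon^2)$ for nearest-center obfuscations alone.

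The corollary also covers users who adapt to the obfuscation. The best accuracy with which $c(x)$ can be predicted from the index of the representative is $\max_bp(c,b)$. This is $1$-Lipschitz in $p$, so it may replace the fidelity of bad classifiers in the cost.

### 5.2 Deterministic Obfuscations

To *round* a randomized obfuscation, draw $i(x)\sim q(x)$ once for each $x$, independently, and keep these choices fixed.

**Theorem 5.1** (Deterministic Repair)**.** *Let $X$ be countable, let $\theta=\varepsilon^2/(k+d+\log(1/\delta))$, and let $o$ be a $k$-ary obfuscation chosen in any way from $S\sim\mathcal D^m$. Suppose that either*

1. *every point has mass at most $\theta$, and $m$ is as in Theorem 3.1; or*
2. *$o$ is deterministic, and $m\ge C\theta^{-1}\big(\varepsilon^{-2}+\log\frac1{\theta\delta}\big)$.*

*Then from $m$ fresh points one can construct a deterministic $\bar o$ with the same representatives such that, with probability $1-O(\delta)$,*

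$$\|\mathrm{prof}_{\mathcal D}(\bar o)-\mathrm{prof}_S(o)\|_\infty=O(\varepsilon).$$

## 6 Conclusion and Future Research

The sample size needed for selective obfuscation is controlled by the number of representatives and the VC dimension of the classifiers. The complexity of the rule that assigns points to representatives matters only if that rule must be deployed unchanged.

Three questions remain open. Can $\log(k/\varepsilon)$ be replaced by $\log k$ for all $\varepsilon$? What is the optimal rate for deterministic repair when heavy points are present? Finally, our guarantees are statistical, and the repair procedure keeps one weight per test in $\mathcal T_0$. For which classes can it be run efficiently?

## Broader Impact

These results let a data holder search freely for an obfuscation and still obtain a guarantee. That guarantee concerns averages over $\mathcal D$, and only the classifiers in $\mathcal C$. It does not protect each individual. A randomized obfuscation may also treat identical records differently, which is unacceptable in some applications.

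## A Omitted Proofs

Besides textbook inequalities, we use the following known results.

- **Covering** [12]. For any distribution and any $a\in(0,1]$, the class $\mathcal C$ has a subset of size at most $e(d+1)(2e/a)^d$ such that each $c\in\mathcal C$ disagrees with some member on mass at most $a$.
- **Counting** [13]. On $n\ge d$ points, $\mathcal C$ realizes at most $(en/d)^d$ labelings. On $n\ge N\ge1$ points, a $[k]$-valued class of Natarajan dimension at most $N$ realizes at most $(enk^2/N)^N$ labelings.
- **Sharp VC theorem** [20]. For a family of sets of VC dimension at most $D$, a sample of size at least $C(D+\log(1/\delta))/\varepsilon^2$ estimates all their probabilities to within $\varepsilon$, with probability at least $1-\delta$.
- **Distribution learning** (see [6]). For $\beta$ below an absolute constant, learning an arbitrary distribution on $n\ge2$ points to $\ell_1$ error $\beta$, with probability $2/3$, requires $\Omega(n/\beta^2)$ samples.

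### Proof of Lemma 3.1

The plan is to reveal $\sigma$ in stages. At stage $s$ we reveal enough to make every $v_i^\lambda(x_j)$, for the maximizing $\lambda$, concentrated at scale $2^{-s}$. One entropy budget pays for all the stages. The maximum over $i$ is taken after summing over stages, so it costs $\log k$ only once.

Write $\bar d=k+d$. Restrict $\mathcal C$ to $x_1,\dots,x_m$, so that $\mathcal T$ is finite. For each $\sigma$, fix a maximizer $\lambda_\sigma$ of $\sum_j\sigma_jf_\lambda(x_j)$.

**Step 1: an entropy adapted to $\mathcal C$.** Choose $\ell^*$ with $16^{-\ell^*}m<1$. By the covering bound, for $0\le\ell\le\ell^*$ there is a map $\pi_\ell:\mathcal C\to\mathcal C$ with range of size $e^{O(d(\ell+1))}$, such that $\pi_\ell c$ and $c$ differ on at most $16^{-\ell}m$ indices. In particular, $\pi_{\ell^*}c=c$. Put $\pi_{-1}c=0$.

Let $\lambda^\ell$ be the law of $(b,\pi_{\ell-1}c,\pi_\ell c)$ when $(c,b)\sim\lambda$. With $H$ denoting Shannon entropy, and sums running over $0\le\ell\le\ell^*$, define

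$$R(\lambda)=-\sum_\ell2^{-\ell}H(\lambda^\ell),\qquad K(\lambda'\|\lambda)=\sum_\ell2^{-\ell}\,\mathrm{KL}(\lambda'^\ell\|\lambda^\ell),$$

$$\omega_j(\lambda)=\sum_\ell2^\ell\,\mathbb E_\lambda\big(\pi_\ell c(x_j)-\pi_{\ell-1}c(x_j)\big)^2.$$

The function $\omega_j$ is linear in $\lambda$ and is at least $1$. We have $H(\lambda^\ell)=O(k+d(\ell+1))$. Also, for each $c$, the vector of squared differences at level $\ell$ has Euclidean norm $O(4^{-\ell}\sqrt m)$. Summing over $\ell$ gives

$$-C\bar d\le R(\lambda)\le0,\qquad\sum_j\omega_j(\lambda)^2\le Cm.\tag{4}$$

For distributions $p,p'$ and a function $h$, Cauchy–Schwarz and the inequality $\sum(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}(p'\|p)$ give

$$|\mathbb E_{p'}h-\mathbb E_ph|\le\sqrt{2(\mathbb E_ph^2+\mathbb E_{p'}h^2)\,\mathrm{KL}(p'\|p)}.$$

Apply this at each level to $h=b_i(\pi_\ell c(x_j)-\pi_{\ell-1}c(x_j))$. These functions sum to $b_ic(x_j)$, so Cauchy–Schwarz over $\ell$ yields

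$$\big(v_i^{\lambda'}(x_j)-v_i^\lambda(x_j)\big)^2\le2\big(\omega_j(\lambda)+\omega_j(\lambda')\big)K(\lambda'\|\lambda).\tag{5}$$

**Step 2: revealing $\sigma$ in stages.** Let $u$ be the uniform distribution on $\{\pm1\}^m$. For a distribution $\mu$ on this cube, put $\lambda_\mu=\mathbb E_{\sigma\sim\mu}\lambda_\sigma$ and

$$\Phi_s(\mu)=R(\lambda_\mu)-4^{-s}\,\mathrm{KL}(\mu\|u).$$

A *split* of $\mu$ is a finite convex combination $\mu=\sum_r\alpha_r\nu_r$ of distributions, with all $\alpha_r>0$. Its value is $\sum_r\alpha_r\Phi_s(\nu_r)$. Expanding the entropies shows that

$$\sum_r\alpha_r\Phi_s(\nu_r)-\Phi_s(\mu)=\sum_r\alpha_r\Big(K(\lambda_{\nu_r}\|\lambda_\mu)-4^{-s}\,\mathrm{KL}(\nu_r\|\mu)\Big).\tag{6}$$

The function $\Phi_s$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. Hence every $\mu$ has a split of maximum value, and we fix one.

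Let $L$ be the least positive integer with $4^L\ge m/\bar d$. Set $\mu_0=u$. For $s=1,\dots,L$, take the optimal split of $\mu_{s-1}$ for $\Phi_s$, and let $\mu_s=\nu_r$ with probability $\alpha_r$. Finally, draw $\sigma\sim\mu_L$ and let $\mu_{L+1}$ be the point mass at $\sigma$.

Let $\mathcal F_s$ be generated by $\mu_0,\dots,\mu_s$. The sequence $(\mu_s)$ is a martingale. Thus $\sigma$ is uniform, and its law given $\mathcal F_s$ is $\mu_s$. We need two properties of this process.

*Little information is revealed.* Let $I_s=\mathbb E\,\mathrm{KL}(\mu_s\|u)$. Then $I_0=0$, and $I_s$ is nondecreasing by convexity. Comparing the optimal split with the trivial one gives, for $1\le s\le L$,

$$4^{-s}(I_s-I_{s-1})\le\mathbb ER(\lambda_{\mu_s})-\mathbb ER(\lambda_{\mu_{s-1}}).$$

By (4), the right sides sum to at most $C\bar d$. Moreover, $\sum_{s=1}^L4^{-s}I_s\le\frac43\sum_{s=1}^L4^{-s}(I_s-I_{s-1})$, and $I_{L+1}=m\log2\le4^L\bar d$. Therefore

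$$\sum_{s=1}^{L+1}4^{-s}I_s\le C\bar d.\tag{7}$$

*Each piece is concentrated.* For $1\le s\le L$ and every distribution $\nu$ supported within the support of $\mu_s$,

$$K(\lambda_\nu\|\lambda_{\mu_s})\le4^{-s}\,\mathrm{KL}(\nu\|\mu_s).\tag{8}$$

Indeed, no split of $\mu_s$ has value above $\Phi_s(\mu_s)$, since it would improve the optimal split of $\mu_{s-1}$. For small $t>0$, consider the split $\mu_s=t\nu+(1-t)\nu'$, where $\nu'=(\mu_s-t\nu)/(1-t)$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(\nu'\|\mu_s)=O(t^2)$ as $t\to0$. By (6) and $K\ge0$,

$$tK(\lambda_\nu\|\lambda_{\mu_s})\le4^{-s}t\,\mathrm{KL}(\nu\|\mu_s)+O(t^2).$$

Dividing by $t$ and letting $t\to0$ proves (8).

**Step 3: tails of the increments.** Fix $j$. By linearity,

$$V_{s,i}=v_i^{\lambda_{\mu_s}}(x_j)\qquad\text{and}\qquad w_s=\omega_j(\lambda_{\mu_s})$$

are martingales in $s$. For $1\le s\le L$, set

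$$\Delta_{s,i}=V_{s+1,i}-V_{s,i},\qquad\xi_{s,i}=\frac{4^s\Delta_{s,i}^2}{w_s+w_{s+1}}.$$

We claim that for every $z>0$,

$$\Pr[\xi_{s,i}>z\mid\mathcal F_s]\le10e^{-z/8}.\tag{9}$$

Condition on $\mathcal F_s$. Divide the event $\xi_{s,i}>z$ into parts according to the sign of $\Delta_{s,i}$ and the integer $r\ge0$ for which $2^rw_s\le w_s+w_{s+1}<2^{r+1}w_s$. Let $E$ be one part, with probability $p>0$, and let $\nu=\mathbb E[\mu_{s+1}\mid E]$. Then $\nu\le\mu_s/p$ pointwise, so $\mathrm{KL}(\nu\|\mu_s)\le\log(1/p)$. Applying (5) and (8) to $\lambda_\nu$ and $\lambda_{\mu_s}$ gives

$$z\,4^{-s}\,2^rw_s\le\big(\mathbb E[\Delta_{s,i}\mid E]\big)^2\le2\cdot2^{r+1}w_s\cdot4^{-s}\log(1/p).$$

Hence $p\le e^{-z/4}$. Markov's inequality also gives $p\le2^{1-r}$, so $p\le2^{(1-r)/2}e^{-z/8}$. Summing over $r$ and the two signs proves (9).

Integrating (9) gives $\mathbb E[e^{\xi_{s,i}/16}\mid\mathcal F_s]\le11$. So $\Xi=\max_i\sum_{s=1}^L\xi_{s,i}$ satisfies $\mathbb Ee^{\Xi/16}\le k\cdot11^L$, and Markov's inequality gives an exponential tail beyond $16\log(k\cdot 11^L)$. Write $\|\cdot\|_{L^2}$ for the root mean square of a random variable, and let $w^*=\max_sw_s$. Then

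$$\|\Xi\|_{L^2}\le C(L+\log k),\qquad\|w^*\|_{L^2}\le2\|\omega_j(\lambda_\sigma)\|_{L^2},\tag{10}$$

where the second bound is Doob's inequality.

**Step 4: predicting the envelope.** Keep $j$ fixed, and let $F_j=f_{\lambda_\sigma}(x_j)=\max_iV_{L+1,i}$. Let $\iota$ be the first index attaining this maximum, and let $\kappa_s$ be the first index maximizing $V_{s,i}$. Then

$$V_{L+1,\kappa_s}-V_{s,\kappa_s}\le F_j-\max_iV_{s,i}\le V_{L+1,\iota}-V_{s,\iota}.\tag{11}$$

Consider the upper bound first. The index $\iota$ is the same for all $s$. Young's convolution inequality, with the kernel $(2^{-r})_{r\ge0}$, gives on every outcome

$$\sum_{s=1}^L4^s\Big(\sum_{t=s}^L\Delta_{t,\iota}\Big)^2\le4\sum_{t=1}^L4^t\Delta_{t,\iota}^2\le8w^*\Xi.$$

For the lower bound, the index $\kappa_s$ is $\mathcal F_s$-measurable. So the increments $\Delta_{t,\kappa_s}$ for $t\ge s$ are orthogonal, and (9) gives $\|\xi_{t,\kappa_s}\|_{L^2}\le C$. Hence

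$$4^s\,\mathbb E(V_{L+1,\kappa_s}-V_{s,\kappa_s})^2\le\sum_{t=s}^L4^{s-t}\,\mathbb E[2w^*\xi_{t,\kappa_s}]\le C\|w^*\|_{L^2}.$$

Conditional expectation is the best $\mathcal F_s$-measurable predictor in mean square. Combining (11) with the last two displays, Cauchy–Schwarz and (10), we get

$$\sum_{s=1}^L4^s\,\mathbb E\big(F_j-\mathbb E[F_j\mid\mathcal F_s]\big)^2\le C(L+\log k)\,\|\omega_j(\lambda_\sigma)\|_{L^2}.$$

Let $F=(F_1,\dots,F_m)$ and $F^{(s)}=\mathbb E[F\mid\mathcal F_s]$. By (4) and Cauchy–Schwarz, $\sum_j\|\omega_j(\lambda_\sigma)\|_{L^2}\le Cm$. Sum over $j$, and add the term $s=0$, which is at most $m$. This gives

$$\sum_{s=0}^L4^s\,\mathbb E\|F-F^{(s)}\|_2^2\le Cm(L+\log k).\tag{12}$$

**Step 5: chaining.** Let $\sigma^{(s)}=\mathbb E[\sigma\mid\mathcal F_s]$. Subadditivity of entropy and Pinsker's inequality in each coordinate give $\|\sigma^{(s)}\|_2^2\le2\,\mathrm{KL}(\mu_s\|u)$. Since $F^{(0)}$ is constant and $F^{(L+1)}=F$,

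$$\mathbb E\langle\sigma,F\rangle=\sum_{s=0}^L\mathbb E\langle\sigma^{(s+1)},F^{(s+1)}-F^{(s)}\rangle\le\sum_{s=0}^L\sqrt{2I_{s+1}}\,\sqrt{\mathbb E\|F-F^{(s)}\|_2^2}.$$

By Cauchy–Schwarz over $s$, together with (7) and (12), this is at most $C\sqrt{\bar d\,m(L+\log k)}$. Finally, $L+\log k=O(\log(km/\bar d))$. □

### Proof of Lemma 3.2

Let $M=|\mathcal T_0|$. The gains $g_r$ lie in $[-1,1]$, so the standard bound for multiplicative weights gives

$$\max_{a\in\mathcal T_0}\sum_rg_r(a)-\sum_r\langle\lambda_r,g_r\rangle\le\frac{\log M}\eta+\frac{\eta m}2=\sqrt{2m\log M}.$$

Given $z_1,\dots,z_{r-1}$, the mean of $g_r$ is $\bar g_r=\tau-\mathrm{prof}_P(o_r)$. Since $\mathbf 1[c(x)=b_i]=(1+b_ic(x))/2$,

$$\langle\lambda_r,\bar g_r\rangle=\tfrac12\,\mathbb E_{x\sim Q,\,i\sim q(x)}v_i^{\lambda_r}(x)-\tfrac12\,\mathbb E_Pf_{\lambda_r}\le\tfrac12\big(\mathbb E_Qf_{\lambda_r}-\mathbb E_Pf_{\lambda_r}\big)\le\tfrac12\,\mathrm{dist}(P,Q).\tag{13}$$

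Apply Azuma's inequality to $\sum_r\langle\lambda_r,g_r-\bar g_r\rangle$ and to the $M$ sums $\sum_r(\bar g_r(a)-g_r(a))$. All increments lie in $[-1,1]$. With probability at least $1-\delta$, each of these sums is at most $\sqrt{2m\log((M+1)/\delta)}$. In that case, for every $a\in\mathcal T_0$,

$$\tau(a)-\mathrm{prof}_P(\tilde o)(a)=\frac1m\sum_r\bar g_r(a)\le\frac{\mathrm{dist}(P,Q)}2+3\sqrt{\frac{2\log((M+1)/\delta)}m}.$$

Replacing $a=(c,b)$ by $(c,-b)$ negates the left side, which gives the bound in absolute value. □

### Proof of Theorem 3.1

Again write $\bar d=k+d$. Envelopes take values in $[-1,1]$. Apply symmetrization, Lemma 3.1 and McDiarmid's inequality to each of the two one-sided deviations. With probability at least $1-\delta$,

$$\mathrm{dist}(\mathcal D,S)\le C\zeta,\qquad\text{where }\zeta=\sqrt{\frac{\bar d\log(ekm/\bar d)+\log(1/\delta)}m}.$$

The quantity $\zeta$ decreases in $m$ for $m\ge\bar d$. Taking the constant in the theorem large makes $\zeta/\varepsilon$ smaller than any given absolute constant. So with probability at least $1-\delta$ we have $\mathrm{dist}(\mathcal D,S)\le\varepsilon/3$. Fix such an $S$, and note that this event does not involve $o$.

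Let $c\in\mathcal C$, and let $c_0\in\mathcal C_0$ agree with $c$ on $S$. Choose a nonconstant $b'\in\{\pm1\}^k$, and let $\lambda$ be uniform on $(c,b')$ and $(c_0,-b')$. Then $f_\lambda=\mathbf 1[c\ne c_0]$, so $\Pr_{\mathcal D}[c\ne c_0]\le\varepsilon/3$. Replacing a test $(c,b)$ by $(c_0,b)$ therefore changes an entry of any true profile by at most $\varepsilon/3$, and leaves empirical profiles unchanged.

By the counting bound, $\log|\mathcal T_0|\le k+d\log(em/d)\le2\bar d\log(em/\bar d)$. The last term in Lemma 3.2 is thus $O(\zeta)$, and we may take it to be at most $\varepsilon/2$.

Apply Lemma 3.2 with $(P,Q)=(\mathcal D,S)$. The error on every test in $\mathcal T$ is at most $\varepsilon/6+\varepsilon/2+\varepsilon/3=\varepsilon$, which is the first claim. With $(P,Q)=(S,\mathcal D)$, the same bound holds with positive probability, so the obfuscation $o'$ of the second claim exists. □

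### Proof of Theorem 4.1

*General bounds.* Fix $o\in\mathcal O$, and choose $\lfloor k/2\rfloor$ points with distinct representatives. Give them disjoint pairs of labels. Every choice of one label from each pair extends to a labeling induced by $o$. So $d_{\mathrm N}=d_{\mathrm N}(\mathcal O)\ge\lfloor k/2\rfloor$.

On $n$ points, a stable set is determined by an induced labeling, the values of $c$ on the points, and the values of $c$ on the $k$ representatives. If the stable sets shatter $n\ge\max(d,d_{\mathrm N})$ points, then

$$2^n\le2^k(en/d)^d(enk^2/d_{\mathrm N})^{d_{\mathrm N}}.$$

Take logarithms, and use $a\log_2(en/a)\le n/4+O(a)$ for $a=d$ and $a=d_{\mathrm N}$. This gives $n=O(k+d+d_{\mathrm N}\log k)=O(d+d_{\mathrm N}\log k)$.

*The term $N\log k$.* Let $t=\lfloor\frac12\log_2k\rfloor$ and $h=N-2k\ge N/3$. Let $X$ be the disjoint union of a grid $Z=[h]\times[t]$ and a set $Y$ of $k$ points. Since $t2^t\le k$, we may name distinct points $y_{u,r}\in Y$ for $u\in\{0,1\}^t$ and $r\in[t]$.

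For each binary $h\times t$ matrix $w$, with rows $w_s$, let $o_w$ fix $Y$ pointwise and send $(s,r)$ to $y_{w_s,r}$. Use a single classifier, which is $+1$ on $Z$ and is $+1$ at $y_{u,r}$ exactly when $u_r=1$. The stable set of $o_w$ meets $Z$ in the support of $w$. Hence $d_{\mathrm J}\ge ht=\Omega(N\log k)$.

It remains to bound $d_{\mathrm N}$. Suppose $A\subseteq Z$ is shattered, with witnesses $g_1,g_2$. Form a bipartite graph between the $h$ rows and the $k$ labels, in which each $(s,r)\in A$ is an edge from $s$ to $g_1(s,r)$. Under a labeling induced by $o_w$, the points $(s,r)$ and $(s',r')$ share a label exactly when $w_s=w_{s'}$ and $r=r'$. Since $g_1$ is realized, edges meeting at a label come from the same column. In particular, there are no parallel edges.

Suppose an edge $z=(s,r)$ lies on a cycle, and let $z'=(s',r)$ be the other edge of the cycle at the label $g_1(z)$. Choose $w$ realizing the labeling that equals $g_2$ at $z$ and $g_1$ elsewhere. Along the rest of the cycle, consecutive rows contain points that share a label, so $w_s=w_{s'}$. Then $z$ and $z'$ share a label, giving $g_2(z)=g_1(z')=g_1(z)$. This is a contradiction.

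The graph is therefore a forest, and $|A|<h+k$. Allowing points of $Y$ adds at most $k$ to the size of a shattered set, so $d_{\mathrm N}\le h+2k=N$.

*The term $d$.* Let $X=Z\sqcup Y$ with $|Z|=d$ and $|Y|=k$. Use one obfuscation, which fixes $Y$ and maps $Z$ into $Y$, and all classifiers equal to $+1$ on $Y$. Then $d_{\mathrm{VC}}(\mathcal C)=d$, and the stable sets shatter $Z$. A set shattered by $\mathcal O$ cannot contain two points with the same representative, so $d_{\mathrm N}\le k$.

Taking the better of the two constructions completes the proof. □

### Proof of Theorem 4.2

For a distribution $\rho$ on $\mathcal C$ and a list $Y$, let

$$f_{\rho,Y}(x)=\max_{y\in Y}\mathbb E_{c\sim\rho}[c(x)c(y)].$$

Lists shorter than $k$ are padded by repetition. The largest value of $\mathbb E_{c\sim\rho}\,\mathrm{fid}(o,c)$ over obfuscations with representatives $Y$ is $(1+\mathbb E_{\mathcal D}f_{\rho,Y})/2$. A successful run of the procedure thus estimates every $\mathbb E_{\mathcal D}f_{\rho,Y}$ to within $2\varepsilon$.

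Say that $Z\subseteq X$ is *$\gamma$-shattered* if there is a number $a_0$ such that, for each $W\subseteq Z$, some $f_{\rho,Y}$ is at least $a_0+\gamma$ on $W$ and at most $a_0-\gamma$ on $Z\setminus W$. For distributions $P,P'$ on such a set, the function $f$ associated with $W=\{z\mid P(z)>P'(z)\}$ satisfies

$$\mathbb E_Pf-\mathbb E_{P'}f=\sum_z(P(z)-P'(z))(f(z)-a_0)\ge\gamma\|P-P'\|_1.$$

So if $\mathcal D$ is supported on $Z$, any distribution on $Z$ that matches all the estimates to within $2\varepsilon$ is within $4\varepsilon/\gamma$ of $\mathcal D$ in $\ell_1$. When $\varepsilon/\gamma$ is small enough, the distribution learning bound gives $m=\Omega(|Z|\gamma^2/\varepsilon^2)$. It suffices to construct a $\gamma$-shattered set with $\gamma=\Omega(1/\sqrt{\log k})$ and $|Z|\gamma^2=\Omega(\max(k,d)\log k)$.

*Case $d\ge k$.* Let $t=\lfloor\frac12\log_2k\rfloor$, $h=d-2t\ge d/2$, and $Z=[h]\times[t]$. Let $Y$ consist of new points $y_{u,r}$, one for each $u\in\mathbb F_2^t$ and $r\in[t]$ with $u_r=1$. Then $|Y|\le k$. On $X=Z\sqcup Y$, define one classifier for each $(\alpha,\alpha',\beta)\in\mathbb F_2^t\times\mathbb F_2^t\times\mathbb F_2^h$ by

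$$c(s,r)=(-1)^{\beta_s+\alpha'_r},\qquad c(y_{u,r})=(-1)^{\langle\alpha,u\rangle+\alpha'_r}.$$

There are at most $2^d$ classifiers, so the VC dimension is at most $d$.

Given $W\subseteq Z$, let $w_s$ be the rows of its indicator matrix. Let $\rho$ choose $\alpha,\alpha'$ uniformly and set $\beta_s=\langle\alpha,w_s\rangle$. Then

$$\mathbb E_\rho[c(s,r)\,c(y_{u,r'})]=\mathbf 1[u=w_s\text{ and }r'=r].$$

The point $y_{w_s,r}$ exists exactly when $(s,r)\in W$, so $f_{\rho,Y}=\mathbf 1_W$ on $Z$. Thus $Z$ is $\frac12$-shattered, and $|Z|=\Omega(d\log k)$.

*Case $d<k$.* Let $t=\lfloor\log_2(k/2)\rfloor$. Let $Z$ be the edge set of the complete bipartite graph with $t$ left vertices and $t\lfloor k/2\rfloor$ right vertices. Let $U$ consist of these vertices and $2t+1$ dummy vertices. The space $X$ consists of $Z$ and all subsets $y\subseteq U$ of size $2t+1$.

Draw a classifier as follows. Give the vertices independent uniform signs, and toss one fair coin. Label every edge by the sign of its left or right endpoint, according to the coin. Label every subset $y$ by the majority of its signs. For an edge $z$ and a subset $y$,

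$$\mathbb E[c(z)c(y)]=\frac\kappa2\,|z\cap y|,\qquad\text{where }\kappa=\binom{2t}t4^{-t}\ge\frac1{2\sqrt t}.$$

There are $e^{O(t^2)}$ pairs $(z,y)$. By Hoeffding's inequality and a union bound, some multiset of $O(t^2/\kappa^2)=O(t^3)$ classifiers reproduces all these expectations to within $\kappa/8$. Let $\mathcal C$ be its set of members, and let $\rho$ be uniform on the multiset. The VC dimension is at most $\log_2|\mathcal C|=O(\log\log k)$, which is at most $d$.

Given $W\subseteq Z$, group the right vertices by their neighborhood in $W$. Cut each group into batches of $t$ vertices, with at most one smaller batch per group. There are at most $\lfloor k/2\rfloor+2^t\le k$ batches. For each batch, form a representative from the batch, its common neighborhood, and enough dummy vertices to reach size $2t+1$.

An edge lies in $W$ exactly when one of these representatives contains both of its endpoints. So $f_{\rho,Y}\ge7\kappa/8$ on $W$, and $f_{\rho,Y}\le5\kappa/8$ on $Z\setminus W$. Thus $Z$ is $\gamma$-shattered with $\gamma=\kappa/8$, and $|Z|\gamma^2=\Omega(kt)=\Omega(k\log k)$. □

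### Proof of Corollary 5.1

By the second claim of Theorem 3.1, the infimum of the empirical cost exceeds the infimum of the true cost by at most $\varepsilon$. The choice of obfuscation loses another $\varepsilon$. By the first claim, the true cost after repair exceeds the empirical cost before repair by at most $\varepsilon$. The two samples each contribute a failure probability of at most $\delta$. □

### Proof of Theorem 5.1

Write $p_x$ and $\hat p_x$ for the true and empirical masses of $x$. We first show that rounding is accurate if $q(x)$ is already a point mass outside a set $B$, and $p_x\le\theta$ on $B$. In that case, the profile changes in the sup norm by half of

$$G=\sup_{(c,b)\in\mathcal T}\sum_{x\in B}p_x\,c(x)\big(b_{i(x)}-\mathbb E\,b_{i(x)}\big).$$

No absolute value is needed, because $b$ may be negated. Symmetrization gives

$$\mathbb EG\le2\,\mathbb E\sup_{(c,b)}\sum_{x\in B}\sigma_xp_x\,c(x)\,b_{i(x)}.$$

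Condition on the indices $i(x)$. Apply the covering bound under the distribution on $B$ proportional to $p_x^2$, with a factor $2^k$ for the choice of $b$. Dudley's inequality then yields

$$\mathbb EG\le C\sqrt{(k+d)\sum_{x\in B}p_x^2}\le C\sqrt{(k+d)\theta}.$$

Changing one index $i(x)$ changes $G$ by at most $2p_x$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$G\le C\sqrt{(k+d+\log(1/\delta))\,\theta}=C\varepsilon.$$

If $B$ is infinite, apply this argument to a finite subset that omits mass at most $\varepsilon$. The first case follows by taking $B=X$ and rounding the output of Theorem 3.1.

In the second case, $m$ also meets the requirement of Theorem 3.1. Let $J=\{x\mid\hat p_x\ge\theta/2\}$, so that $|J|\le2/\theta$. By a Chernoff bound, $J$ contains every point with $p_x>\theta$, except with probability $\theta^{-1}e^{-m\theta/8}\le\delta$. The sharp VC theorem, applied to all sets of size at most $2/\theta$, gives $\sum_{x\in J}|p_x-\hat p_x|\le\varepsilon$ with probability at least $1-\delta$.

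Run the repair procedure with one change: on $J$, every $o_r$ uses the index chosen by $o$. Let $f'_r(x)$ equal $f_{\lambda_r}(x)$ outside $J$, and equal $v_i^{\lambda_r}(x)$ on $J$, where $i$ is the index that $o$ assigns to $x$. The functions $f'_r$ and $f_{\lambda_r}$ differ only on $J$, and by at most $2$. So (13) becomes

$$\langle\lambda_r,\bar g_r\rangle\le\tfrac12\big(\mathbb E_Sf'_r-\mathbb E_{\mathcal D}f'_r\big)\le\tfrac12\,\mathrm{dist}(\mathcal D,S)+\varepsilon.$$

The rest of the proofs of Lemma 3.2 and Theorem 3.1 is unchanged, and gives error at most $2\varepsilon$. The resulting obfuscation is deterministic on $J$. Rounding it on $B=X\setminus J$ adds $O(\varepsilon)$ and completes the proof. □
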